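# Exact Separation of Soft Bags via Top Instances: How Many Features Are Needed?

Claude

*Autonomous unpublished manuscript*

## Abstract

The representational limits of top-instance classifiers for soft bags are studied. Instances lie in the unit ball of $\mathbb R^D$, and the two instance sources are linearly separable with margin $\delta$. Positive bags hold at least $\mu$ positive instances, and negative bags at most $\tau<\mu$. An instance embedding is fixed in advance, and must allow every such problem to be solved without error by averaging the $k$ largest linear scores in a bag. For $\tau=0$, $D$ features suffice. For $\tau\ge1$, fixed $D\ge3$ and small $\mu\delta/\tau$, it is shown that $(\tau/(\mu\delta))^{(D-1)/2}$ features are necessary and sufficient, up to a polylogarithmic factor. The same holds for $D=2$ when $\mu/\tau$ is bounded. The lower bound assumes nothing about the smoothness or norm of the features, and applies to every symmetric, monotone, convex pooling rule. The upper bound is attained by Gaussian-mixture instance weights, whose dimension is therefore nearly optimal among linear families of weighting functions.

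## 1. Introduction

In multiple instance learning (MIL) [5], labels are given to bags of instances, and classically a negative bag contains no positive instance. Li and Vasconcelos [13] studied *soft* bags, where a negative bag may contain up to $\tau$ positives and a positive bag contains at least $\mu$. They score a bag by the average of its $k$ largest linear instance scores. Since this score is convex in the predictor, it can be trained as a latent support vector machine (SVM).

Their absolute separability theorem guarantees that these *top instances* order all bags correctly when
$$\mu/\tau\ \ge\ 1+\xi/\delta. \tag{1}$$
Here $\delta$ is the margin between the sources and $\xi$ the spread of the positive scores. This is demanding: if the positive source is a hundred margins wide, positive bags need about a hundred times as many positives as negative bags. Two ways to enlarge the model appear in [13]. One is to map the instances to a feature space. The other is to weight them, with the best weighting function left as an open question.

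This work determines how far these two devices can improve on (1), when the features or the linear family of weights are chosen before the labels are seen. Condition (1) can be removed completely, but the number of features must grow as a power of $1/\delta$. We find the exact exponent in every fixed dimension $D\ge2$ (see Table 1). The cost is already present when negative bags contain one positive instance and positive bags two. Replacing the top-$k$ average with another symmetric, monotone, convex rule does not avoid it.

**Table 1.** Features needed to separate exactly all problems of margin $\delta$ in the unit ball. Here $\lambda=\mu/\tau$, $D$ is fixed, $\lambda\delta$ is small, and $\tilde\Theta$ hides polylogarithmic factors.

| bags | pooling rule | features |
|---|---|---|
| $\tau=0$ | maximum | at most $D$ |
| $\tau\ge1$, $D\ge3$ | top instances, or best convex rule | $\tilde\Theta\big((\lambda\delta)^{-(D-1)/2}\big)$ |
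| $\tau\ge1$, $D=2$, bounded $\lambda$ | top instances, or best convex rule | $\tilde\Theta(\delta^{-1/2})$ |
| $\tau\ge1$, $D=2$, fixed bag size $N>\mu$ | mean | $\Omega(\delta^{-1})$ |
| any $\tau<\mu$ | $\mu$-th largest score (not convex for $\mu>1$) | at most $D$ |

## 2. Related Works

Bag labels defined by counts were considered in [15]. The top-instance score of [13] includes the MI-SVM [1] ($k=1$) and the normalized set kernel [8] ($k=N$). Sample complexity for general bag rules was analyzed in [14], and polynomial kernels were used to learn MIL concepts with a margin in [9]. For fixed $\lambda$, the usual Chebyshev construction of one-sided approximations (see, *e.g.*, [11]) solves our problem with all monomials of degree $O(\delta^{-1/2})$. This takes order $\delta^{-D/2}$ features.

Our question turns out to concern a one-sided form of *approximate rank*. The two-sided form was studied for Boolean concept classes in [12]. In constant dimension, the closest result is that of Hatami, Hosseini and Lovett [10], who gave a matrix of sign-rank three and polynomially small discrepancy. This implies polynomial rank lower bounds for approximations of halfspaces whose entries are all *bounded*. Top instances, however, discard very negative scores, so the relevant matrices may be arbitrarily large on one side of the hyperplane. Theorems 3 and 4 show that this freedom changes the exponent.

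Sign-rank methods [7] do allow unbounded entries, and recent work shows that small sign-rank is not preserved under intersection [4]. They cannot give our bound. The instance labels have sign-rank at most $D+1$. For fixed $D$ and bag size, the bag labels have sign-rank polylogarithmic in $1/\delta$, by the rational approximation method of [3]. To our knowledge, no polynomial lower bound was known for the one-sided problem in fixed dimension.

Several ingredients of the proofs are classical. The upper bound places centers on a net of a sphere, as in Dudley's approximation of convex bodies [6]. The lower bound uses the smoothing property of the Radon transform, as do Fourier methods in discrepancy theory [2]. It also uses the harmonic analysis device of iterating local orthogonality over scales. What is new is the way the unbounded side is handled, through a family of norms that involve positive instances only.

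## 3. Definitions

Let $\mathcal X$ be the unit ball of $\mathbb R^D$, with $D\ge2$. Fix $0<\delta\le1$ and integers $0\le\tau<\mu\le N$. For $\tau\ge1$, write $\lambda=\mu/\tau$.

**Definition 1.** *A pair of sources $p^+,p^-$ on $\mathcal X$ is a $\delta$-separable problem if some function $s(x)=e\cdot x-b$ with $|e|=1$ satisfies $s\ge\delta$ on $\mathrm{supp}(p^+)$ and $s\le0$ on $\mathrm{supp}(p^-)$. A bag is a list of $N$ points from the two supports, with repetitions allowed. It is positive if at least $\mu$ of them are in $\mathrm{supp}(p^+)$, and negative if at most $\tau$ are.*

A bag score *separates* the problem if every positive bag scores strictly higher than every negative bag. This is the absolute separability of [13], made strict to exclude constant scores.

A *convex pooling rule* is a function $F:\mathbb R^N\to\mathbb R$ that is symmetric, convex, and nondecreasing in each coordinate. Together with an instance score $f$, it gives the bag score $F(f(x_1),\dots,f(x_N))$. Examples are log-sum-exp and the average $\mathrm{top}_k$ of the $k$ largest coordinates.

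**Definition 2.** *A map $\varphi:\mathcal X\to\mathbb R^M$ is a universal embedding if every $\delta$-separable problem is separated by $\mathrm{top}_k$ applied to $f=w\cdot\varphi$, for some $w$ and $k$.*

The map $\varphi$ is arbitrary and $w$ is unconstrained. When $\tau=0$, the identity map is universal with $k=1$. From now on, $\tau\ge1$.

## 4. Separability of Soft Bags via Embeddings

All proofs are given in the supplemental material that follows the references.

### 4.1. Necessity of Compactness

The first result shows that (1), in strict form, characterizes convex pooling.

**Theorem 1** (Necessity of compactness)**.** *Let both sources have finite support. An instance score $f$ separates the problem under some convex pooling rule if and only if, after an increasing affine change of $f$,*
$$f\le0\ \text{ on }\mathrm{supp}(p^-),\qquad 1\le f<\lambda\ \text{ on }\mathrm{supp}(p^+). \tag{2}$$
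*In that case $\mathrm{top}_\mu$ separates it.*

An embedding can thus help only by compressing the positive scores. The negative scores remain free to be as negative as desired.

### 4.2. A Lower Bound on the Number of Features

The following is the main result.

**Theorem 2** (Dimension lower bound)**.** *Let $t=\lambda\delta$ if $D\ge3$, and $t=\lambda^2\delta$ if $D=2$. There are $c,t_0>0$, depending only on $D$, such that for $t\le t_0$ every universal embedding satisfies*
$$M\ \ge\ c\,\big(t\log^4(1/t)\big)^{-(D-1)/2}. \tag{3}$$
*This holds even if only finitely supported sources must be separated, and each problem may use its own convex pooling rule.*

All problems used in the proof are supported on one finite grid. Knowing the set of possible instances therefore does not help.

The proof tests (2) against a signed measure that detects the jump of $f$ across the hyperplane. The aim is to find a hyperplane for which this jump is a small linear combination of values of $f$ at positive instances, where $f$ is bounded. This is done in two steps.

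First, a thin shell around a paraboloid is cut into small caps. If there are many more caps than features, the features on a typical cap are controlled by those on the rest of the shell. By curvature, the rest of the shell lies on the positive side of every hyperplane nearly tangent to the cap. This gives control near a typical point of a typical hyperplane.

Second, the contributions from different parts of the hyperplane are shown to be almost orthogonal, one scale at a time. Their average is then too small to account for the jump.

### 4.3. Weighting Functions

For an affine function $f$ and a weighting function $g>0$, consider the weighted top-instance score
$$W_{f,g,k}(B)=\max_{\Omega\subseteq B,\ |\Omega|=k}\ \frac{\sum_{x\in\Omega}g(x)f(x)}{\sum_{x\in\Omega}g(x)}. \tag{4}$$
A linear space $\mathcal V$ of functions on $\mathcal X$ is a *universal weight family* if every $\delta$-separable problem is separated by (4) for some $f$, some $k$, and some positive $g\in\mathcal V$.

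**Theorem 3** (Gaussian-mixture weights)**.** *There is a universal weight family spanned by at most*
$$C\big(1+(\lambda\delta)^{-(D-1)/2}\big) \tag{5}$$
*isotropic Gaussians of a common bandwidth, where $C$ depends only on $D$. There is a universal embedding with at most $D+1$ times as many features. Both use $k=\mu$.*

This covers $\tau=\mu-1$ at a cost of $O(\delta^{-(D-1)/2})$, whatever the bag size. The weights are large on negative instances, as suggested in [13], and decay exponentially into the positive side.

**Corollary 1** (Optimality of the weights)**.** *Under the assumptions of Theorem 2, the dimension of every universal weight family satisfies (3), with a different constant. The same holds if $g$ appears only in the denominator of (4), as in equation (10) of [13].*

For $D\ge3$, and for $D=2$ with bounded $\lambda$, bounds (3) and (5) agree up to the logarithmic factor. In the sense of dimension, this settles the choice of weighting function among linear families.

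## 5. Comparison of Prediction Rules

By Theorem 1, no convex pooling rule is more expressive than top instances. The mean, used by the normalized set kernel, is strictly less expressive.

**Theorem 4** (Mean pooling in the plane)**.** *Let $D=2$ and fix $1\le\tau<\mu<N$. For small $\delta$, an embedding that is universal with $k=N$ has $M\ge c/\delta$, where $c>0$ depends only on $N$.*

Top instances need only $O(\delta^{-1/2})$ features here, so discarding the lowest scores gives at least a quadratic saving.

The lower bounds also indicate what must be given up to do better. The $\mu$-th largest value of $s(x)$ separates every problem with the original $D$ features, but is not convex in the predictor. Features or weights fitted to the labels, such as the oracle weights of [13], also fall outside Definition 2.

## 6. Conclusion

In fixed dimension $D\ge3$, exact separation of all soft-bag problems by top instances takes $(\tau/(\mu\delta))^{(D-1)/2}$ fixed features, up to logarithms, when $\mu\delta/\tau$ is small. In the plane this is proved for bounded $\mu/\tau$. The logarithmic factor and the sharp dependence on $\mu/\tau$ in the plane remain open. The results do not address growing $D$, or classifiers that may err on a small fraction of bags.

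## References

[1] S. Andrews, I. Tsochantaridis, and T. Hofmann. Support vector machines for multiple-instance learning. *NIPS*, 2002.

[2] J. Beck and W. Chen. *Irregularities of Distribution*. Cambridge University Press, 1987.

[3] R. Beigel, N. Reingold, and D. Spielman. PP is closed under intersection. *J. Comput. Syst. Sci.*, 1995.

[4] M. Bun and M. Juvekar. UPP$^{\rm cc}$ is not closed under intersection. arXiv:2610.37634, 2026.

[5] T. Dietterich, R. Lathrop, and T. Lozano-Pérez. Solving the multiple instance problem with axis-parallel rectangles. *Artificial Intelligence*, 1997.

[6] R. Dudley. Metric entropy of some classes of sets with differentiable boundaries. *J. Approx. Theory*, 1974.

[7] J. Forster. A linear lower bound on the unbounded error probabilistic communication complexity. *J. Comput. Syst. Sci.*, 2002.

[8] T. Gärtner, P. Flach, A. Kowalczyk, and A. Smola. Multi-instance kernels. *ICML*, 2002.

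[9] S. Goel and A. Klivans. Learning neural networks with two nonlinear layers in polynomial time. *COLT*, 2019.

[10] H. Hatami, K. Hosseini, and S. Lovett. Sign rank vs discrepancy. *CCC*, 2020.

[11] V. Kanade and J. Thaler. Distribution-independent reliable learning. *COLT*, 2014.

[12] A. Klivans and A. Sherstov. Lower bounds for agnostic learning via approximate rank. *Computational Complexity*, 2010.

[13] W. Li and N. Vasconcelos. Multiple instance learning for soft bags via top instances. *CVPR*, 2015.

[14] S. Sabato and N. Tishby. Multi-instance learning with any hypothesis class. *JMLR*, 2012.

[15] N. Weidmann, E. Frank, and B. Pfahringer. A two-level learning method for generalized multi-instance problems. *ECML*, 2003.

---

# Supplemental Material

Throughout, $n=D-1$. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $D$ and may change between occurrences. The symbol $\preceq$ denotes the positive semidefinite order, and $\|v\|_A^2=v^TAv$.

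## A. Proof of Theorem 1

Let $a$ and $a'$ be the minimum and maximum of $f$ on the positive support. Let $b$ be its maximum on the negative support. There is a positive bag with $\mu$ scores $a$ and all other scores $b$. There is also a negative bag with $\tau$ scores $a'$ and all other scores $b$.

In the negative bag, replace the $\tau$ scores $a'$ and $\mu-\tau$ of the scores $b$ by their common average. By symmetry and convexity, $F$ does not increase. Separation and monotonicity then force
$$a>\frac{\tau a'+(\mu-\tau)b}{\mu}.$$
Thus $\mu(a-b)>\tau(a'-b)\ge\tau(a-b)$. It follows that $a>b$, and that $(f-b)/(a-b)$ satisfies (2).

Conversely, under (2), $\mathrm{top}_\mu$ is at least $1$ on positive bags and less than $\tau\lambda/\mu=1$ on negative bags. ∎

## B. Proof of Theorem 2

### B.1. Reduction to a Box

Write the points of $Y=[0,1]^n\times[-10n,10n]$ as $(y,z)$. Identify the affine function $h(y)=a\cdot y+b$ with $(a,b)\in\mathbb R^{n+1}$, and let $dh$ be Lebesgue measure. Put
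$$H_0=[-1,1]^{n+1},\qquad H_1=[-2,2]^{n+1},\qquad s_h(y,z)=h(y)-z.$$

Partition $Y$ into finitely many Borel cells of diameter at most $\delta$, and choose a representative in each. Let $\bar x$ be the representative of the cell of $x$. Define
$$\Phi(x)=\big(\varphi(\bar x/(20n)),\,1\big)\in\mathbb R^m,\qquad m=M+1,$$
and set $\Phi=0$ outside $Y$. Then $\Phi$ is bounded and measurable.

Let $\delta'=(20n+2)\sqrt{4n+1}\,\delta$. For $h\in H_1$, the function $s_h$ is $\sqrt{4n+1}$-Lipschitz. Hence the rescaled representatives of $\{s_h\ge\delta'\}$ and of $\{s_h\le0\}$ support a $\delta$-separable problem. By Theorem 1 there is $u_h\in\mathbb R^m$ such that, on $Y$,
$$u_h\cdot\Phi\le0\ \text{ where }s_h\le0,\qquad 1\le u_h\cdot\Phi\le\lambda\ \text{ where }s_h\ge\delta'. \tag{6}$$
Only finitely many problems arise, so the $u_h$ can be taken from a finite set. Fix $\epsilon>0$ with $\epsilon|u_h|^2\le1$ for all $h\in H_1$.

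For a set $E$, write $\Gamma(E)=\int_E\Phi\Phi^T\,dy\,dz$.

### B.2. A Measure That Detects the Jump

Let $q\ge n$ be an integer and $\sigma=8q^2\lambda\delta'$. Put $\sigma_*=\sigma$ if $n\ge2$, and $\sigma_*=\lambda\sigma$ if $n=1$.

**Lemma 1.** *There is a signed measure $\psi$ on $[0,\sigma]$ with the following properties.*

*(i) For $h\in H_1$ and $y\in[0,1]^n$,* $\ \int u_h\cdot\Phi(y,h(y)-s)\,d\psi(s)\ge\frac12$.

*(ii) For smooth $G$ and $1\le r\le q$,* $\ \left|\int G\,d\psi\right|\le\frac{\sigma^r}{\lambda\, r!}\max_{[0,\sigma]}|G^{(r)}|$.

*(iii) Let $G$ be a bounded, measurable, compactly supported map from $\mathbb R^{n+1}$ to a Euclidean space, and put $\mathcal RG(h)=\iint G(y,h(y)-s)\,d\psi(s)\,dy$. Then*
$$\int\|\mathcal RG(h)\|^2\,dh\le C\lambda^{-2}\sigma_*^n\int\|G\|^2.$$

*Proof.* Markov's inequality states that a polynomial $P$ of degree at most $q$ satisfies $\max_{[0,\sigma]}|P'|\le(2q^2/\sigma)\max_{[0,\sigma]}|P|$. So $P$ varies on $[0,\delta']$ by at most $\max_{[0,\sigma]}|P|/(4\lambda)$. This gives $\max_{[0,\sigma]}|P|\le\frac43\max_{[\delta',\sigma]}|P|$, and hence
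$$|P(\delta')-P(0)|\le\frac1{2\lambda}\max_{[\delta',\sigma]}|P|.$$
By the Hahn–Banach and Riesz theorems, there is a signed measure $\psi_0$ on $[\delta',\sigma]$, of total variation at most $1/(2\lambda)$, with $\int P\,d\psi_0=P(0)-P(\delta')$ for all such $P$. Define $\psi$ by
$$\int G\,d\psi=G(\delta')-G(0)+\int G\,d\psi_0.$$
It annihilates polynomials of degree at most $q$.

Part (i) follows from (6). For (ii), subtract the Taylor polynomial of degree $r-1$ at $0$. The remainder at $s$ is at most $s^r\max|G^{(r)}|/r!$, and $(\delta'/\sigma)^r+1/(2\lambda)\le1/\lambda$.

For (iii), we first show that
$$|\hat\psi(\omega)|^2\le3\lambda^{-2}(\sigma_*|\omega|)^n.$$
By (ii), $|\hat\psi(\omega)|\le(\sigma|\omega|)^r/\lambda$. If $n\ge2$, use $r=1$ when $\sigma|\omega|\ge1$, and $r=n$ otherwise. If $n=1$, multiply the bound for $r=1$ by $|\hat\psi|\le3$.

The Fourier transform of $\mathcal RG(a,b)$ in $b$ is $\hat\psi(\omega)\int\hat G(y,\omega)e^{i\omega a\cdot y}dy$, where $\hat G$ is the transform in $z$. By Plancherel's theorem in $a$, its squared norm integrates to
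$$|\hat\psi(\omega)|^2\,(2\pi/|\omega|)^n\int\|\hat G(y,\omega)\|^2dy.$$
Integrating over $\omega$ gives (iii). ∎

### B.3. A Tree of Norms

**The tree.** For an integer $J\ge2$, build a tree of cubes of depth $J$ with root $[0,1]^n$. A cube $Q$ with side $\ell_Q$ and center $c_Q$ has $2^n$ children of side $(1-1/J)\ell_Q/2$, one in each corner. Distinct children are at distance at least $\ell_Q/J$. There are $K=2^{nJ}$ leaves. Their side $\ell$ lies in $[2^{-J-2},2^{-J}]$, so $K\le\ell^{-n}\le CK$.

Take $q=nJ$. Let $\eta\in(0,1)$ be a small constant, fixed at the end. Choose $J$ to be the largest integer for which
$$\sigma_*\le\eta\,\ell^2/J. \tag{7}$$
Note that $\sigma_*$ is a constant multiple of $J^2t$. So $J\to\infty$ as $t\to0$, with $J\le C\log(1/t)$, and maximality gives $4^J\ge c\eta/(tJ^3)$. It therefore suffices to prove $m>c_0KJ^{-n/2}$ for some $c_0=c_0(D)>0$. Assume, for a contradiction, that
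$$m\le c_0KJ^{-n/2}. \tag{8}$$
The constants $c,C$ below do not depend on $\eta$.

**The norms.** For a positive function $d$ on $[0,1]^n$, define
$$A[d,h]=\left(\epsilon I+\int_Y\frac{\mathbf 1[s_h\ge d(y)]}{s_h+d(y)}\,\Phi\Phi^T\,dy\,dz\right)^{-1}.$$
These matrices are monotone:
$$|h-h'|\le d'-d\ \text{ on }[0,1]^n\quad\Longrightarrow\quad A[d,h]\preceq A[d',h']. \tag{9}$$
Indeed, $s_{h'}\ge d'$ then implies $s_h\ge d$ and $s_h+d\le s_{h'}+d'$.

Since $\ell^2\ge\delta'$, (6) gives $u_h^TA[\ell^2,h]^{-1}u_h\le1+C\lambda^2\log(1/\ell)$. By Cauchy–Schwarz,
$$(u_h\cdot v)^2\le C\lambda^2J\,\|v\|^2_{A[\ell^2,h]}\qquad(h\in H_1,\ v\in\mathbb R^m). \tag{10}$$

To each cube $Q$ attach a box of affine perturbations and its envelope,
$$P_Q=\{v:\ |v(c_Q)|\le\ell^2,\ |\nabla v|_\infty\le\ell^2/\ell_Q\},\qquad e_Q(y)=\ell^2\big(1+|y-c_Q|_1/\ell_Q\big).$$
Every $v\in P_Q$ satisfies $|v|\le e_Q$. Summing over $Q$ and its ancestors, put
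$$d_Q=\ell^2+2\sum_{R\supseteq Q}e_R,\qquad d_Q^-=d_Q-2e_Q.$$
Thus $d_Q^-$ is the function $d$ of the parent of $Q$, and equals $\ell^2$ at the root.

For a leaf $L$, put $d_L^*=d_L+4e_L$. For $R\supseteq L$ we have $|y-c_R|_1\le|y-c_L|_1+n\ell_R$, and $\sum_{R\supseteq L}1/\ell_R\le2/\ell$. Therefore
$$d_L^*(y)\le C_1\big(J\ell^2+\ell|y-c_L|\big). \tag{11}$$

### B.4. Control at the Leaves

Define the patch $\Pi_L(h)=\{(y,z):y\in L,\ |s_h|\le6n\ell^2\}$. It extends to both sides of the hyperplane. Let $\mathcal G_L$ be the set of $h\in H_0$ for which
$$\int_{\Pi_L(h)}\|\Phi\|^2_{A[d_L^*,h]}\le84n\,\ell^2. \tag{12}$$

**Lemma 2.** *If $c_0$ is small enough, then $\sum_L\mathrm{vol}(\mathcal G_L)\ge\frac12K\,\mathrm{vol}(H_0)$.*

*Proof.* Choose $r_0=C\sqrt J\,\ell$ so that, for $r\ge r_0$, both $7n\ell^2$ and $C_1(J\ell^2+\ell r)$ are at most $r^2/2$. For $\alpha\in[1,2]$, consider the shell
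$$S=\big\{(y,z):\ y\in[0,1]^n,\ \big|s_h-\alpha|y-c_L|^2\big|\le7n\ell^2\big\}.$$
Let the cap $S^{\rm in}$ be its part with $|y-c_L|<r_0$, and let $S^{\rm out}$ be the rest. Then $\Pi_L(h)\subseteq S^{\rm in}$. Put
$$\rho(L,h,\alpha)=\mathrm{tr}\Big[\big(\epsilon\ell^2I+\Gamma(S)\big)^{-1}\Gamma(S^{\rm in})\Big].$$

*Most caps have small $\rho$.* For fixed $\alpha$, the shell depends on $(L,h)$ only through the affine function
$$p(y)=h(y)-\alpha|y-c_L|^2+\alpha|y|^2.$$
For each $L$, the map $h\mapsto p$ is a translation of bounded size. Every $y$ is within $r_0$ of at most $CJ^{n/2}$ leaf centers. So, with $p$ and $\alpha$ fixed, the values of $\rho$ over all leaves sum to at most $CJ^{n/2}m$. Integrating over the bounded range of $p$ gives
$$\sum_L\int_{H_0}\int_1^2\rho\,d\alpha\,dh\le CJ^{n/2}m\le Cc_0K.$$
For small $c_0$, the average of $\rho$ is at most $1/8$. At least half of the pairs $(L,h)$, by measure, then have $\int_1^2\rho\,d\alpha\le1/4$. Fix such a pair. The set $\mathcal A=\{\alpha:\rho\le1/2\}$ has measure at least $1/2$. We show that (12) holds.

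*The rest of the shell controls the cap.* Let $G_\alpha=\epsilon\ell^2I+\Gamma(S^{\rm out})$. For $\alpha\in\mathcal A$ we have $\Gamma(S^{\rm in})\preceq\frac12(\epsilon\ell^2I+\Gamma(S))$, so $G_\alpha\succeq\frac12(\epsilon\ell^2I+\Gamma(S))$. Hence
$$\mathrm{tr}\big[G_\alpha^{-1}\Gamma(\Pi_L(h))\big]\le2\rho\le1. \tag{13}$$

*Averaging over the curvature.* A point with $r=|y-c_L|\ge r_0$ lies in $S^{\rm out}$ for a set of $\alpha$ of measure at most $14n\ell^2/r^2$. If this set is nonempty, then $d_L^*\le r^2/2\le s_h$ and $s_h+d_L^*\le3r^2$. Its measure is thus at most
$$42n\ell^2\,\frac{\mathbf 1[s_h\ge d_L^*]}{s_h+d_L^*}.$$
It follows that $\mathrm{avg}_{\mathcal A}G_\alpha\preceq84n\ell^2A[d_L^*,h]^{-1}$. The matrix inverse is operator convex, so $A[d_L^*,h]\preceq84n\ell^2\,\mathrm{avg}_{\mathcal A}G_\alpha^{-1}$. Together with (13), this gives (12). ∎

**Smooth cutoffs.** Fix a smooth probability density supported in $[-1,1]^{n+1}$. Rescale it linearly to $P_Q/(2q)$, and let $\chi_Q$ be the convolution of $2q$ copies of the result. Then $\chi_Q$ is a probability density supported in $P_Q$. Placing each derivative on a different copy shows that
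$$\|\partial_{v_1}\cdots\partial_{v_j}\chi_Q\|_{L^1}\le(Cq\kappa)^j\qquad(j\le2q,\ \ v_1,\dots,v_j\in\kappa P_Q). \tag{14}$$
Define
$$\theta_L=\chi_L*\mathbf 1_{\mathcal G_L},\qquad \zeta_L(h)=\mathrm{avg}_{y\in L}\int\Phi(y,h(y)-s)\,d\psi(s).$$
Then $0\le\theta_L\le1$, and $\theta_L$ is supported in $H_1$ when $J$ is large. By Lemma 2, $\sum_L\int\theta_L\ge cK$.

**Lemma 3.** *For each leaf $L$ there is a measurable family of positive semidefinite matrices $A_L^*(h)$ such that*

*(a) $A[d_L,h']\preceq A_L^*(h)$ whenever $h'\in\mathrm{supp}\,\theta_L$ and $h-h'\in P_L$;*

*(b) $\int\mathrm{avg}_{y\in L}\|\Phi(y,h(y))\|^2_{A_L^*(h)}\,dh\le CK$;*

*(c) $\int\|\zeta_L(h)\|^2_{A_L^*(h)}\,dh\le C\eta K/(\lambda^2J)$.*

*Proof.* Take a maximal set of points $h_i\in\mathcal G_L$ whose pairwise differences lie outside $P_L$. The sets $h_i+P_L/2$ are disjoint, so there are at most $C\ell^{-n-2}$ points. The sets $h_i+P_L$ cover $\mathcal G_L$, so the sets $h_i+2P_L$ cover $\mathrm{supp}\,\theta_L$. Define $A_L^*(h)=A[d_L^*,h_i]$ for the least $i$ with $h\in h_i+3P_L$. If there is no such $i$, put $A_L^*(h)=0$.

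In (a), such an $i$ exists and $h'\in h_i+4P_L$. Thus $|h'-h_i|\le d_L^*-d_L$, and (9) applies.

For $h\in h_i+3P_L$, $y\in L$ and $0\le s\le\sigma$, the point $(y,h(y)-s)$ lies in $\Pi_L(h_i)$, because $\sigma\le\ell^2$.

For (b), integrate first over the intercept of $h$, and then over its slope, which ranges over a set of volume $(6\ell)^n$. By (12), each $i$ contributes at most $C\ell^2$. The total is at most $C\ell^{-n}\le CK$.

For (c), note that $\zeta_L=\ell^{-n}\mathcal R(\Phi\mathbf 1_{\Pi_L(h_i)})$ on $h_i+3P_L$. Apply Lemma 1(iii) with the norm of $A[d_L^*,h_i]$. By (12), each $i$ contributes at most $C\ell^{2-2n}\lambda^{-2}\sigma_*^n$. The total is at most $C\lambda^{-2}\ell^{-n}(\sigma_*/\ell^2)^n$, and (7) gives the claim. ∎

### B.5. Orthogonality Across the Tree

For each cube define the smooth matrix function
$$\bar A_Q(h)=\int\chi_Q(v)\,A[d_Q-e_Q,\,h-v]\,dv.$$
By (9), each matrix in this average lies between $A[d_Q^-,h]$ and $A[d_Q,h]$. In particular,
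$$A[d_Q^-,h]\preceq\bar A_Q(h)\preceq A[d_Q,h]. \tag{15}$$

**Lemma 4.** *If $\eta$ is small enough, then for leaves $L,L'$ lying in different children of $Q$,*
$$\left|\int\theta_L\theta_{L'}\,\zeta_L^T\bar A_Q\,\zeta_{L'}\,dh\right|\le\frac{C}{\lambda^2K}.$$

*Proof.* Expand $\zeta_L$ and $\zeta_{L'}$, and fix $y\in L$ and $y'\in L'$. Let $v$ be the affine function with $v(y)=1$, $v(y')=0$ and gradient parallel to $y-y'$. Let $v'=1-v$. Since $|y-y'|\ge\ell_Q/J$, both $v$ and $v'$ lie in $(CJ/\ell^2)P_R$ for each $R\in\{Q,L,L'\}$.

For fixed $s,s'$, substitute $h\mapsto h+sv+s'v'$ in the integral over $h$. The contribution of $(y,y')$ becomes $\int\!\iint G_h(s,s')\,d\psi(s)\,d\psi(s')\,dh$, where
$$G_h(s,s')=\Phi(y,h(y))^T\,\big(\theta_L\theta_{L'}\bar A_Q\big)(h+sv+s'v')\ \Phi(y',h(y')).$$
The variables $s,s'$ now occur only in smooth factors.

Let $s,s'\in[0,\sigma]$ and $h'=h+sv+s'v'$. By (7), $h'-h\in P_L\cap P_{L'}$ when $\eta$ is small. All derivatives of $G_h$ vanish at $(s,s')$ unless $h'$ lies in the supports of both $\theta_L$ and $\theta_{L'}$. Suppose that it does. Each matrix averaged in $\bar A_Q(h')$ is at most $A[d_Q,h']$. By (9) and Lemma 3(a), it is therefore at most each of $A_L^*(h)$ and $A_{L'}^*(h)$. The Leibniz rule, (14) and Cauchy–Schwarz now give
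$$|\partial_s^q\partial_{s'}^qG_h|\le\Big(\frac{CqJ}{\ell^2}\Big)^{2q}\,\|\Phi(y,h(y))\|_{A_L^*(h)}\,\|\Phi(y',h(y'))\|_{A_{L'}^*(h)}.$$

Apply Lemma 1(ii) with $r=q$ in each variable. This bounds $|\iint G_h\,d\psi\,d\psi|$ by the product of the two norms times
$$\lambda^{-2}\Big(\frac{\sigma^q}{q!}\Big)^2\Big(\frac{CqJ}{\ell^2}\Big)^{2q}\le\lambda^{-2}(C\eta)^{2q}\le\lambda^{-2}4^{-q}=\lambda^{-2}K^{-2}.$$
Here we used $q!\ge(q/3)^q$, (7), and the smallness of $\eta$. Finally, average over $y,y'$ and integrate over $h$. By Cauchy–Schwarz and Lemma 3(b), the product of norms contributes at most $CK$. ∎

### B.6. Conclusion of the Proof

For each cube put
$$Z_Q=\sum_{L\subseteq Q}\theta_L\zeta_L,\qquad E_Q=\int\|Z_Q(h)\|^2_{A[d_Q^-,h]}\,dh.$$

Let $Q$ be an internal cube. By (15), $E_Q\le\int\|Z_Q\|^2_{\bar A_Q}dh$. Expand this square over the children $Q'$ of $Q$. Since $d_{Q'}^-=d_Q$, (15) bounds the diagonal terms by $E_{Q'}$. The remaining terms are those of Lemma 4.

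Iterate down the tree. Each ordered pair of distinct leaves occurs exactly once. At a leaf, (9) and Lemma 3(a),(c) give $E_L\le C\eta K/(\lambda^2J)$. Hence
$$E_{\rm root}\le\frac{C}{\lambda^2}\Big(\frac{\eta K^2}{J}+K\Big). \tag{16}$$

On the other hand, Lemma 1(i) gives $u_h\cdot Z_{\rm root}(h)\ge\frac12\sum_L\theta_L(h)$ for $h\in H_1$. By (10) and Cauchy–Schwarz on $H_1$,
$$E_{\rm root}\ge\frac{c}{\lambda^2J}\int_{H_1}\Big(\sum_L\theta_L\Big)^2dh\ge\frac{cK^2}{\lambda^2J}. \tag{17}$$

Together, (16) and (17) give $c\le C(\eta+J2^{-nJ})$. This is false once $\eta$, and then $t_0$, are chosen small enough. So (8) fails, and (3) follows. ∎

## C. Proof of Theorem 3

Let $\gamma\ge1$ be chosen below, and put $\beta=\min(\gamma,1/\delta)$. Let $\mathcal C$ be a maximal $\beta^{-1/2}$-separated subset of the sphere of radius $4$, so that $|\mathcal C|\le C\beta^{n/2}$. The family is spanned by the Gaussians $\exp(-\gamma|x-p|^2)$ with $p\in\mathcal C$.

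Consider a problem with $s(x)=e\cdot x-b$. Both supports are nonempty, so $|b|\le1$. A prime will denote projection onto $e^\perp$. Let $\mathcal C_e=\{p\in\mathcal C:e\cdot p\le-2\}$, and for $p\in\mathcal C_e$ let $r_p=b-e\cdot p\ge1$. Define
$$g(x)=\sum_{p\in\mathcal C_e}\exp\Big(\gamma\big(r_p^2+\tfrac1\beta-|x-p|^2\big)\Big)=\sum_{p\in\mathcal C_e}\exp\Big(\gamma\big(\tfrac1\beta-s(s+2r_p)-|x'-p'|^2\big)\Big).$$
Since $s+r_p=e\cdot(x-p)\ge1$, we have $s+2r_p\ge2$ on $\mathcal X$.

*Negative side.* The point $x'-\sqrt{16-|x'|^2}\,e$ is within $\beta^{-1/2}\le1$ of some $p\in\mathcal C$. This $p$ has $e\cdot p\le1-\sqrt{15}<-2$ and $|x'-p'|^2\le1/\beta$. Hence $g\ge1$ where $s\le0$.

*Positive side.* The part of the sphere with $e\cdot p\le-2$ is a graph of slope at most $\sqrt3$ over a disc in $e^\perp$. So the points $p'$ are $\beta^{-1/2}/2$-separated. As $\gamma\ge\beta$, this gives $\sum_{p\in\mathcal C_e}\exp(-\gamma|x'-p'|^2)\le C$. Where $s\ge\delta$, we have $\gamma/\beta=\max(1,\gamma\delta)\le1+\gamma s$. Therefore $g\le C\exp(-\gamma s)$, and $sg\le C_2/\gamma$ for a constant $C_2$.

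Now choose
$$\gamma=\max\Big(1,\ \frac{4C_2}{(\lambda-1)\delta}\Big).$$
The function $\tilde f=(s-\delta/2)g$ lies in $(0,(\lambda-1)\delta/4]$ on positive instances, and is at most $-\delta/2$ on negative ones. A positive bag thus has $\mu$ instances with a positive $\tilde f$-sum. Any $\mu$ instances of a negative bag have $\tilde f$-sum at most
$$\tau(\lambda-1)\delta/4-(\mu-\tau)\delta/2<0.$$
So $W_{s,g,\mu}$ is above $\delta/2$ on positive bags and below $\delta/2$ on negative bags.

The same inequalities show that $\mathrm{top}_\mu$ applied to $\tilde f$ separates the problem. The function $\tilde f$ lies in the span of the Gaussians and their products with the $D$ coordinates. This gives the embedding.

Finally, $\beta\le\gamma\le1+8C_2/(\lambda\delta)$ if $\lambda\ge2$, and $\beta\le1/\delta\le2/(\lambda\delta)$ otherwise. This proves (5). ∎

## D. Proof of Corollary 1

For finitely supported sources, choose a threshold $\vartheta$ strictly between the values of (4) on positive and on negative bags. Then $\mathrm{top}_k$ applied to $(f-\vartheta)g$ is positive on positive bags and negative on negative bags. These functions lie in a fixed space of dimension at most $(D+1)\dim\mathcal V$, and Theorem 2 applies to a basis of it.

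If $g$ appears only in the denominator, use $f-\vartheta g$ instead. It lies in a fixed space of dimension at most $D+1+\dim\mathcal V$. ∎

## E. Proof of Theorem 4

Here $n=1$, and constants may depend on $N$. Normalize a separating score as in Section A, and let $b'$ be its minimum on the negative support. Some positive bag has total score $\mu+(N-\mu)b'$, and some negative bag has nonnegative total score. Since $N>\mu$, separation forces $b'\ge-N$. In the notation of Section B.1, we may therefore assume that $|u_h\cdot\Phi|\le N$ outside the strip $T_h=\{0<s_h<\delta'\}$.

Let $\Gamma_0=\epsilon I+\Gamma(Y)$. Each point lies in $T_h$ for a set of $h\in H_0$ of measure at most $C\delta$. This fact and Lemma 1(iii) with $q=1$ give
$$\int_{H_0}\Big(\mathrm{tr}\big[\Gamma_0^{-1}\Gamma(T_h)\big]+\|\mathcal R\Phi(h)\|^2_{\Gamma_0^{-1}}\Big)dh\le C\delta m.$$
Choose $h\in H_0$ at which both terms are at most $C\delta m$.

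If $C\delta m>1/2$, we are done. Otherwise $\Gamma(T_h)\preceq\Gamma_0/2$, so
$$u_h^T\Gamma_0u_h\le2\,u_h^T\big(\epsilon I+\Gamma(Y\setminus T_h)\big)u_h\le C.$$
By Lemma 1(i) and Cauchy–Schwarz, $\frac14\le(u_h\cdot\mathcal R\Phi(h))^2\le C\delta m$. In both cases $M=m-1\ge c/\delta$ for small $\delta$. ∎
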